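\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\begin{document}
\title{A Simple Proof of the Regret Lower Bound for Online Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Proof of the Regret Lower Bound for OSLR}
\institute{}
\maketitle

\begin{abstract}
  In online sparse linear regression (OSLR), a learner predicts from $b$ of the $d$
  attributes of each instance and may read $b_0$ more afterwards.
  Cao, Li, Liang, Xu and Zhang recently showed that the minimax regret over $T$ rounds is
  $\Omega(\sqrt{dT/(b(b+b_0))})$.
  We give a short proof of their theorem, with the same constant and for the whole range
  of parameters, in which one union bound replaces all of the least squares analysis.
  The proof covers nonlinear predictions and yields the stronger bound
  $\Omega(\sqrt{dT/(b(1+b_0))})$.
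\end{abstract}

\section{Introduction}

Attributes are often costly to measure, so a predictor has to decide which ones to read.
Online sparse linear regression (OSLR) \cite{Kale2014,Foster2016} models this decision.
In round $t$, a learner reads at most $b$ coordinates of a hidden instance
$\mathbf{x}_t\in\mathbb{R}^d$ and predicts a value $\hat{y}_t$ for its label $y_t$.
Its regret against a competitor in
$\mathcal{W}_b=\{\mathbf{w}\in\mathbb{R}^d:\Vert\mathbf{w}\Vert_0\leq b,\ \Vert\mathbf{w}\Vert_2\leq U\}$
is
$$
    \mathrm{Reg}(\mathbf{w})=\sum^T_{t=1}(\hat{y}_t-y_t)^2
    -\sum^T_{t=1}(\mathbf{w}^\top\mathbf{x}_t-y_t)^2 .
$$
In $(d,b,b_0)$-OSLR, the learner may also read $b_0\geq 0$ further coordinates once it has predicted.

Much of the earlier work concerns computation.
Foster, Kale and Karloff \cite{Foster2016} ruled out polynomial-time algorithms with regret
$\mathrm{poly}(d)\,T^{1-\delta}$ for constant $\delta>0$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.
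They also gave an inefficient algorithm whose regret grows as $\sqrt{T}$ when $b_0\geq 2$.
Efficient algorithms are known under regularity assumptions on the data \cite{Kale2017,Ito2017}.

The information theoretic question was taken up by Cao et al.\ \cite{Cao2026}.
Their main theorem \cite[Theorem 1]{Cao2026} is an $\Omega(\sqrt{dT/(b(b+b_0))})$ lower bound
on the minimax regret, and theirs is the only proof of it that we know.
They also improved the upper bounds, which we do not revisit.

\subsection{Main Results}

We prove the lower bound of \cite{Cao2026} using a different family of hard instances,
which obeys the same bounds on $\Vert\mathbf{x}_t\Vert_2$ and $\vert y_t\vert$.
\begin{itemize}
  \item The proof needs no linear algebra and no optimization over model parameters.
        It recovers the explicit constant of \cite{Cao2026} for all admissible parameters.
  \item The prediction may be any function of the observations.
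        The proof in \cite{Cao2026} is written for predictions that are linear in the attributes read.
  \item The factor $b+b_0$ improves to $1+b_0$.
        For bounded $b_0$, this removes a factor $1/\sqrt{b}$, as conjectured in \cite{Cao2026}.
\end{itemize}

\subsection{Technical Challenges}

A learner chooses both a set of attributes and a way to combine them,
and a lower bound has to control both choices.
In \cite{Cao2026}, each attribute is a noisy copy of the sign of the label,
so the way of combining them matters.
That proof passes to an auxiliary learning problem, inverts a covariance matrix on each support,
bounds the norm of the optimal weights, and compares the learner with a virtual sequence of
least squares solutions.
It then estimates the difference between two rational functions of the attribute means.

We replace noise by erasure: each attribute is either zero or a fixed multiple of the label.
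There is then nothing to combine.
A learner that reads only zeros knows nothing about the label,
and a union bound limits its chance of reading anything else.
The competitor uses attributes that are never nonzero together.
For these the union bound is an equality, and simply adding them up recovers the label
whenever one is nonzero.
The regret is therefore bounded below by a count of the good attributes that the learner missed.

The ingredients have earlier sources.
Foster et al.\ \cite{Foster2016} used $0/1$ vectors multiplied by a random sign,
with an exact cover as the competitor, in their reduction from Set Cover.
Disjoint groups of coordinates, one of them slightly better than the rest,
appear in the semi-bandit lower bound of Kveton et al.\ \cite{Kveton2015}.
Our last step is the change of measure of Auer et al.\ \cite{Auer2002},
which is applied with additional observations in \cite{Seldin2014} and in \cite{Cao2026}.
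Our contribution is the instance that joins these ingredients through a tight union bound.

\section{Problem Setting}

Write $[n]=\{1,\ldots,n\}$, and let $\mathbf{x}[S]$ be the restriction of $\mathbf{x}$ to $S\subseteq[d]$.
Examples satisfy $\Vert\mathbf{x}_t\Vert_2\leq X$ and $\vert y_t\vert\leq Y$.
In round $t$, an algorithm selects $S_t\subseteq[d]$, reads $\mathbf{x}_t[S_t]$,
outputs $\hat{y}_t\in\mathbb{R}$ and receives $y_t$.
It then reads the additional attributes, which it may choose one at a time using everything seen so far.
Since unwanted values can be ignored, we assume that $\vert S_t\vert=b$
and that exactly $b_0$ other attributes are read, each once.
The worst-case regret of the algorithm is
$$
    \mathcal{R}=\sup_{(\mathbf{x}_t,y_t),\,t\in[T]}
    \mathbb{E}\Big[\max_{\mathbf{w}\in\mathcal{W}_b}\mathrm{Reg}(\mathbf{w})\Big],
$$
where $\mathbb{E}$ averages over its internal randomness.

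We use two textbook facts about distributions $P,Q$ on a finite set \cite{Cover2006}.
The \emph{chain rule} says that, for a random sequence, $\mathrm{KL}(P,Q)$ is the $P$-expectation of the sum
of the divergences between the conditional laws of each entry given the earlier ones.
\emph{Pinsker's inequality} says that every function $f$ with values in $[0,B]$ satisfies
$\vert\mathbb{E}_P[f]-\mathbb{E}_Q[f]\vert\leq B\sqrt{\mathrm{KL}(P,Q)/2}$.

\section{Lower Bound on the Minimax Regret}

\begin{theorem}
\label{thm:main}
    Let $U>0$, $\gamma=\min\{1,U/\sqrt{3}\}$, $X\geq\sqrt{d}$ and $Y\geq\gamma$.
    If $d>b+b_0\geq b\geq 1$ and $T\geq d$, then every algorithm for $(d,b,b_0)$-OSLR has
    \begin{equation}
    \label{eq:strong}
        \mathcal{R}\geq\frac{\gamma^2(d-b)^2}{\sqrt{32}\,d\,(d+b-1)}\sqrt{\frac{dT}{b(1+b_0)}}.
    \end{equation}
    In particular, whenever $\beta\geq 12$, $0<\alpha<1-\frac{3}{\beta}$ and $b\leq\alpha d$,
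    \begin{equation}
    \label{eq:original}
        \mathcal{R}\geq\left(1-\frac{3}{\beta}-\alpha\right)
        \frac{3\sqrt{10}\,\gamma^2}{5\beta}\sqrt{\frac{dT}{b(b+b_0)}}.
    \end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem 1 of \cite{Cao2026}, where $T\geq\frac{5}{2}d$ is assumed.
That statement leaves $X$ and $Y$ implicit.
Its hard instances have $\Vert\mathbf{x}_t\Vert_2=\sqrt{d}$ and $\vert y_t\vert=\gamma$,
so they require exactly the conditions on $X$ and $Y$ stated here.

\begin{proof}
\textbf{Step 1: Constructing Instances with Erasures}

Write the $d$ attributes, column by column, into an array with $b$ rows and $k=\lceil d/b\rceil$ columns
$C_1,\ldots,C_k$.
Only the last column may be incomplete, and $bk\leq d+b-1<2d$.
Set
$$
    s=\sqrt{d/k},\qquad \epsilon=\frac{d-b}{\sqrt{2bd(1+b_0)T}}.
$$
Since $T\geq d$, we have $\epsilon^2\leq\frac{1}{2}$.

For $h\in[k]$, the distribution $\mathbb{P}_h$ generates the rounds independently, as follows.
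Draw independently a uniform sign $\sigma_t\in\{-1,1\}$, a uniform row $J_t\in[b]$,
and bits $z_{t,1},\ldots,z_{t,d}\in\{0,1\}$,
where $z_{t,i}$ has mean $\frac{1+\epsilon}{2}$ if $i\in C_h$ and mean $\frac{1}{2}$ otherwise.
Put
$$
    y_t=\gamma\sigma_t,\qquad
    x_{t,i}=\begin{cases}
        s\,\sigma_t z_{t,i} & \text{if $i$ lies in row $J_t$},\\
        0 & \text{otherwise}.
    \end{cases}
$$
A row has at most $k$ attributes, so $\Vert\mathbf{x}_t\Vert^2_2\leq ks^2=d$.
Let $\mathbb{P}_0$ be the same distribution with all bits of mean $\frac{1}{2}$,
and write $\mathbb{E}_h$ for expectation under $\mathbb{P}_h$.

Choose a set $A_h\supseteq C_h$ with exactly one attribute in each row.
The competitor $\mathbf{w}_h$ equals $\gamma/s$ on $A_h$ and $0$ elsewhere.
It belongs to $\mathcal{W}_b$, because $\Vert\mathbf{w}_h\Vert^2_2=\gamma^2bk/d\leq 2\gamma^2\leq U^2$.

Until the end of Step 3, we fix the internal randomness of the algorithm, which makes it deterministic.

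\medskip
\noindent\textbf{Step 2: Bounding the Regret by a Union Bound}

Under $\mathbb{P}_h$, an attribute is nonzero with probability $\frac{1+\epsilon}{2b}$ if it lies in $C_h$,
and with probability $\frac{1}{2b}$ otherwise.
Hence every set $S$ of $b$ attributes satisfies
\begin{equation}
\label{eq:union}
    \mathbb{P}_h\big[\mathbf{x}_t[S]=\mathbf{0}\big]\geq\frac{1}{2}-\frac{\epsilon}{2b}\vert S\cap C_h\vert .
\end{equation}
Equality holds for $S=A_h$, since attributes in different rows are never nonzero together.

The competitor predicts $0$ if $\mathbf{x}_t[A_h]=\mathbf{0}$, and exactly $y_t$ otherwise.
Its expected loss in round $t$ is therefore $\gamma^2(\frac{1}{2}-\frac{\epsilon}{2b}\vert C_h\vert)$.

For the algorithm, condition on the earlier rounds, which determine $S_t$.
On the event $\mathbf{x}_t[S_t]=\mathbf{0}$, the prediction is a fixed number $a$.
This event is independent of $\sigma_t$, so the expected loss given the event is $a^2+\gamma^2\geq\gamma^2$.
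By \eqref{eq:union}, the expected loss of the algorithm in round $t$ is at least
$\gamma^2(\frac{1}{2}-\frac{\epsilon}{2b}\vert S_t\cap C_h\vert)$.
Subtracting the loss of the competitor and summing over $t$ gives
\begin{equation}
\label{eq:count}
    \mathbb{E}_h[\mathrm{Reg}(\mathbf{w}_h)]\geq\frac{\gamma^2\epsilon}{2b}\,\mathbb{E}_h[M_h],
    \qquad\text{where } M_h=\sum^T_{t=1}\vert C_h\setminus S_t\vert .
\end{equation}

\noindent\textbf{Step 3: Analyzing $\mathbb{E}_h[M_h]$}

Let $n_h$ be the number of rounds $t$ in which the algorithm reads an attribute lying in both $C_h$ and row $J_t$.
The set $S_t$ is independent of $J_t$, so on average one of its $b$ attributes lies in row $J_t$.
The additional attributes contribute at most $b_0$ per round.
Thus $\sum^k_{h=1}\mathbb{E}_0[n_h]\leq(1+b_0)T$.

Consider the transcript that lists, for each round, the pair $(\sigma_t,J_t)$ and then the values read, one at a time.
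Its earlier entries determine which attribute is read next, and the whole transcript determines $M_h$.
Given the earlier entries, the next one has the same law under $\mathbb{P}_0$ and $\mathbb{P}_h$,
except at the reads counted by $n_h$.
Each of those reveals a fresh bit, with divergence
$$
    \frac{1}{2}\ln\frac{1}{1+\epsilon}+\frac{1}{2}\ln\frac{1}{1-\epsilon}
    =\frac{1}{2}\ln\frac{1}{1-\epsilon^2}\leq\frac{\epsilon^2}{2(1-\epsilon^2)}\leq\epsilon^2 .
$$
By the chain rule, the laws of the transcript satisfy
$\mathrm{KL}(\mathbb{P}_0,\mathbb{P}_h)\leq\epsilon^2\,\mathbb{E}_0[n_h]$.

We always have $0\leq M_h\leq T\vert C_h\vert$ and $\sum^k_{h=1}M_h=T(d-b)$.
Pinsker's inequality, followed by Cauchy--Schwarz with $\sum^k_{h=1}\vert C_h\vert^2\leq bd$, gives
\begin{align*}
    \sum^k_{h=1}\mathbb{E}_h[M_h]
    &\geq T(d-b)-T\epsilon\sum^k_{h=1}\vert C_h\vert\sqrt{\mathbb{E}_0[n_h]/2}\\
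    &\geq T(d-b)-T\epsilon\sqrt{bd(1+b_0)T/2}
    \;=\;\frac{T(d-b)}{2}.
\end{align*}
Together with \eqref{eq:count} and $bk\leq d+b-1$, this yields
$$
    \frac{1}{k}\sum^k_{h=1}\mathbb{E}_h\Big[\max_{\mathbf{w}\in\mathcal{W}_b}\mathrm{Reg}(\mathbf{w})\Big]
    \geq\frac{\gamma^2\epsilon\,T(d-b)}{4(d+b-1)},
$$
and the right side equals that of \eqref{eq:strong}.
The distributions $\mathbb{P}_h$ do not depend on the algorithm,
so the inequality survives averaging over its internal randomness.
The left side is then an average over admissible sequences of examples, and is at most $\mathcal{R}$.
This proves \eqref{eq:strong}.

To deduce \eqref{eq:original}, put $u=(b-1)/d\in[0,1)$.
Then $d+b-1=(1+u)d$ and $1+b_0=b+b_0-ud\leq(1-u)(b+b_0)$.
Since $(1+u)^2(1-u)\leq 1+u-u^2\leq\frac{5}{4}$, inequality \eqref{eq:strong} implies
$$
    \mathcal{R}\geq\frac{\gamma^2(1-\alpha)^2}{\sqrt{40}}\sqrt{\frac{dT}{b(b+b_0)}}.
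$$
Finally, $(1-\alpha)^2\geq\frac{12}{\beta}\big(1-\frac{3}{\beta}-\alpha\big)$ by the AM--GM inequality,
and $\frac{12}{\sqrt{40}}=\frac{3\sqrt{10}}{5}$.
\qed
\end{proof}

\section{Discussion}

Cao et al.\ \cite{Cao2026} conjectured a lower bound of order $\sqrt{dT/(b+b_0)}$.
For $b\leq\alpha d$ with a fixed $\alpha<1$, Theorem \ref{thm:main} gives this order when $b_0$ is bounded.
The proof gives it for every $b_0$ if the additional attributes must be selected together with $S_t$,
as is possible in the algorithms of \cite{Cao2026,Foster2016}.
In that case the whole set of $b+b_0$ attributes read is independent of $J_t$,
so $\sum_h\mathbb{E}_0[n_h]=(b+b_0)T/b$,
and $b+b_0$ can replace $b(1+b_0)$ in the definition of $\epsilon$ and in \eqref{eq:strong}.
We do not settle the conjecture when $b_0$ is large and the additional attributes are chosen adaptively within a round.

These improvements concern the Euclidean constraint on instances, under which OSLR is defined in
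\cite{Cao2026,Foster2016}.
Our nonzero attributes have magnitude $s\leq\sqrt{b}$.
It would be interesting to know whether the same improvements hold under the stricter constraint
$\Vert\mathbf{x}_t\Vert_\infty\leq 1$, which the instances of \cite{Cao2026} also satisfy.

\begin{thebibliography}{9}

\bibitem{Auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.:
The nonstochastic multiarmed bandit problem.
SIAM Journal on Computing \textbf{32}(1), 48--77 (2002)

\bibitem{Cao2026}
Cao, X., Li, J., Liang, L., Xu, M., Zhang, X.:
New lower bound and upper bounds on the regret for online sparse linear regression.
In: IJTCS-FAW (2026). arXiv:2610.11551

\bibitem{Cover2006}
Cover, T.M., Thomas, J.A.:
Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{Foster2016}
Foster, D., Kale, S., Karloff, H.:
Online sparse linear regression.
In: COLT, PMLR 49, pp. 960--970 (2016)

\bibitem{Ito2017}
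Ito, S., Hatano, D., Sumita, H., Yabe, A., Fukunaga, T., Kakimura, N., Kawarabayashi, K.:
Efficient sublinear-regret algorithms for online sparse linear regression with limited observation.
In: Advances in Neural Information Processing Systems 30, pp. 4099--4108 (2017)

\bibitem{Kale2014}
Kale, S.:
Open problem: Efficient online sparse regression.
In: COLT, PMLR 35, pp. 1299--1301 (2014)

\bibitem{Kale2017}
Kale, S., Karnin, Z., Liang, T., P\'al, D.:
Adaptive feature selection: Computationally efficient online sparse linear regression under RIP.
In: ICML (2017). arXiv:1706.04690

\bibitem{Kveton2015}
Kveton, B., Wen, Z., Ashkan, A., Szepesv\'ari, C.:
Tight regret bounds for stochastic combinatorial semi-bandits.
In: AISTATS (2015). arXiv:1410.0949

\bibitem{Seldin2014}
Seldin, Y., Bartlett, P., Crammer, K., Abbasi-Yadkori, Y.:
Prediction with limited advice and multiarmed bandits with paid observations.
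In: ICML, PMLR 32, pp. 280--287 (2014)

\end{thebibliography}
\end{document}
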